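\documentclass[11pt,letterpaper]{amsart}

\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\Cau}{\mathcal C}
\newcommand{\Tr}{\operatorname{Tr}}

\title[Numerical range of a truncated unitary matrix]{The rightmost point of the numerical range of a truncated unitary matrix: exact law and limits in all truncation regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be the upper-left $n\times n$ block of an $m\times m$ Haar unitary matrix, with $q=m-n\ge1$. We find the exact law of the largest real part of the numerical range of $T$, that is, of the top eigenvalue of $(T+T^*)/2$. For all $n$ and $q$, each ordered eigenvalue of $(T+T^*)/2$, taken by itself, is distributed as the cosine of half the corresponding angle of a circular Jacobi ensemble. As $n\to\infty$, one explicit normalization of the top eigenvalue gives the Tracy--Widom law whenever $q\to\infty$, at any rate, and a Bessel-kernel law when $q$ is fixed. For fixed $q$ we also show that the numerical radius has a Weibull limit on the scale $m^{-2-1/q}$, and we compute its joint limit with the spectral radius.
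\end{abstract}
\maketitle

\textbf{Keywords}: Truncated unitary matrices; numerical range; numerical radius; circular Jacobi ensemble; Tracy--Widom distribution.

\textbf{Mathematics Subject Classification (2020):} 60B20, 15A60, 60G70.

\section{Introduction}

Square blocks of Haar unitary matrices are a basic model of open chaotic quantum systems. Let $U$ be Haar distributed on the unitary group of size $m$, let $T$ be its upper-left $n\times n$ block, and put $q=m-n\ge1$. \.Zyczkowski and Sommers \cite{ZS} showed that the eigenvalues $Z_1,\dots,Z_n$ of $T$ form a determinantal process in the unit disk.

The extremes of this process are now understood for every growth rate of $q$. The limit laws of the spectral radius $\rho_n=\max_i|Z_i|$ are due to Jiang and Qi \cite{JQ}, Gui and Qi \cite{GQ}, and Miao and Qi \cite{MQ}. Recently Ma and Meng \cite{MM} treated the largest real part $R_n=\max_i\Re Z_i$. They found a single normalization under which $R_n$ is asymptotically Gumbel if $q\to\infty$ and of Weibull type if $q$ is fixed.

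Since $T$ is not normal, it has a second ``largest real part'', obtained by taking the real part before the eigenvalues. Write $\Re T=(T+T^*)/2$, let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, and let $W(T)=\{v^*Tv:\|v\|=1\}$ be the numerical range. The numerical abscissa and the numerical radius are
\[
\omega_n=\max_{z\in W(T)}\Re z=\lambda_1,\qquad r_n=\max_{z\in W(T)}|z|.
\]
Thus $R_n$ is the exponential growth rate of $\|e^{tT}\|$ as $t\to\infty$, and $\omega_n$ is its growth rate at $t=0$. We ask for the law of $\omega_n$ across the truncation regimes of \cite{MM}.

Collins, Gawron, Litvak and \.Zyczkowski \cite{CGLZ} found the limit shape of the numerical range of a Ginibre matrix. Byun and Park \cite{BP} did so for elliptic and non-Hermitian Wishart matrices. Bao and Cipolloni \cite{BC} obtained the second-order term of the numerical radius for matrices with independent entries, and its fluctuations for elliptic matrices. Their starting point is that the Hermitian part is a Wigner matrix. This is unavailable for $T$, which for $q<n$ does not even have a density. We know of no earlier result on the distribution of $\omega_n$ or $r_n$.

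It turns out that the law of $\omega_n$ can be found exactly. Let $0<\varphi_1<\dots<\varphi_n<\pi$ have joint density proportional to
\begin{equation}\label{CJ}
\prod_{1\le j<k\le n}\sin^2(\varphi_j-\varphi_k)\prod_{j=1}^n\sin^{2q}\varphi_j .
\end{equation}
The points $e^{2i\varphi_j}$ form the circular Jacobi (or Hua--Pickrell) ensemble with weight $|1-z|^{2q}$. With $C_k^{(\alpha)}$ the Gegenbauer polynomials, define for $q\le j\le m-1$
\begin{equation}\label{psi}
\psi_j(\varphi)=\Bigl(\frac{j!}{\sqrt\pi\,\Gamma(j+\frac12)}\binom{m+j}{2j+1}\Bigr)^{1/2}
\sin^j\varphi\;\frac{C^{(j+1)}_{m-1-j}(\cos\varphi)}{C^{(j+1)}_{m-1-j}(1)}.
\end{equation}

\begin{thm}\label{exact}
For all $n,q\ge1$ and each $k\in\{1,\dots,n\}$, the variables $\lambda_k$ and $\cos\varphi_k$ have the same law. In particular, for $0\le s\le\pi$,
\begin{equation}\label{exactdet}
\PP(\omega_n\le\cos s)=\det\Bigl(\delta_{jk}-\int_0^s\psi_j(\varphi)\psi_k(\varphi)\,d\varphi\Bigr)_{j,k=q}^{m-1}.
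\end{equation}
\end{thm}

To describe the limits, set
\[
A_n=\sqrt{1-\frac{q^2}{m^2}},\qquad B_n=\frac{q^{4/3}}{m^2(2A_n)^{1/3}},\qquad X_n=\frac{\omega_n-A_n}{B_n}.
\]
Let $\mathrm{TW}(x)=\det(I-K_{\rm Ai})_{L^2(x,\infty)}$ be the Tracy--Widom distribution function \cite{TW}, where $K_{\rm Ai}$ is the Airy kernel. We also need the Bessel kernel of Nagao and Slevin \cite{NS},
\[
\mathcal K_q(s,t)=\frac{\sqrt{st}}2\,\frac{J_{q+1/2}(s)J_{q-1/2}(t)-J_{q-1/2}(s)J_{q+1/2}(t)}{s-t}.
\]

\begin{thm}\label{limits}
Fix $x\in\RR$ and let $n\to\infty$.
\begin{itemize}
\item If $q\to\infty$, at any rate, then $\PP(X_n\le x)\to\mathrm{TW}(x)$.
\item If $q$ is fixed, then
\[
\PP(X_n\le x)\to
\begin{cases}
\det(I-\mathcal K_q)_{L^2(0,t_q(x))},& x<(q/2)^{2/3},\\
1,& x\ge(q/2)^{2/3},
\end{cases}
\]
where $t_q(x)=\bigl(q^2-(2q^2)^{2/3}x\bigr)^{1/2}$.
\end{itemize}
\end{thm}

So, unlike $R_n$, the numerical abscissa has a Fredholm determinant as its limit law in both regimes. An extreme value law reappears when we maximize over all directions.

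\begin{thm}\label{radius}
Let $q$ be fixed, and let $G$ have the gamma density $g^{2q+1}e^{-g}/(2q+1)!$ on $(0,\infty)$. For all $s,t>0$,
\[
\lim_{n\to\infty}\PP\Bigl(m^{1+\frac1q}(1-\rho_n^2)>s,\ m^{2+\frac1q}(1-r_n^2)>t\Bigr)
=\exp\Bigl\{-\frac{\EE\bigl[\max(s,t/G)^q\bigr]}{(q+1)!}\Bigr\}.
\]
In particular,
\[
\lim_{n\to\infty}\PP\bigl(m^{2+\frac1q}(1-r_n^2)>t\bigr)=\exp\Bigl\{-\frac{t^q}{(2q+1)!}\Bigr\}.
\]
\end{thm}

\begin{rmk}
Theorem~\ref{exact} determines the law of the number of eigenvalues of $\Re T$ above any one level, and hence the mean eigenvalue density. It does not extend to joint laws. For $n=2$ and $q=1$, direct integration gives
\[
\EE[\lambda_1\lambda_2]=-\frac16,\qquad \EE[\cos\varphi_1\cos\varphi_2]=-\frac{1024}{675\pi^2}.
\]
\end{rmk}

\begin{rmk}
For $q=1$, the angle $2\arccos\omega_n$ has the law of the gap between a uniformly chosen eigenangle of $U$ and the next one. Its scaling limit is therefore the Gaudin--Mehta spacing law. This case is closely related to the Poncelet property of $W(T)$, see \cite{GW}, and to the description by Valk\'o and Vir\'ag \cite{VV} of Palm measures of circular ensembles through a boundary condition. Our proof uses neither.
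\end{rmk}

\begin{rmk}
The ensemble \eqref{CJ} is classical. For fixed $q$, the limit law of $m\varphi_1$ and its Painlev\'e description appear in \cite{WF,NNR}. Liu \cite{Liu} studied its soft-edge correlations and the passage from the spectrum singularity to the soft edge. What Theorem~\ref{limits} adds is the link with $\Re T$ and the treatment of an arbitrary joint growth of $n$ and $q$. By a diagonal argument, it implies that the fixed-$q$ limit laws tend to $\mathrm{TW}$ as $q\to\infty$.
\end{rmk}

Limits are taken as $n\to\infty$ unless we indicate otherwise. We write $a\lesssim b$ when $|a|\le Cb$ with $C$ independent of $n$, and $y_+=\max(y,0)$.

Section~2 reduces the problem to the ensemble \eqref{CJ} and proves Theorem~\ref{exact}. Sections~3 and~4 prove Theorem~\ref{limits} for $q\to\infty$ and for fixed $q$. Section~5 proves Theorem~\ref{radius}.

\section{Reduction to the circular Jacobi ensemble}

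\subsection{Outline of the proof}
The event $\{\omega_n\le\cos s\}$ says that $W(T)$ lies on one side of the chord joining $e^{-is}$ and $e^{is}$. The law of $T$ is invariant under rotations, so for each fixed $s$ we may use the chord joining $1$ and $e^{2is}$ instead. All the new chords pass through the point $1$. A Cayley transform based at this point handles them simultaneously, and a Schur complement then produces \eqref{CJ}. The rotation depends on $s$, which is why the identity holds only for one level at a time.

\subsection{Preliminary lemmas}
For $p\ge N$, let $\Cau_N(p)$ be the law on $N\times N$ Hermitian matrices with density proportional to $\det(I+H^2)^{-p}$. It is invariant under unitary conjugation. Write the eigenvalues of $H$ as $\cot\varphi_j$ with $\varphi_j\in(0,\pi)$. By Weyl's integration formula, these angles have density proportional to
\begin{equation}\label{angles}
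\prod_{j<k}\sin^2(\varphi_j-\varphi_k)\prod_j\sin^{2(p-N)}\varphi_j .
\end{equation}
The next lemma is a block form of the computation behind Hua's integrals \cite{Hua}; see also \cite{Ne}.

\begin{lem}\label{schur}
Let $H=\begin{pmatrix}H_0&C^*\\ C&F\end{pmatrix}$ have law $\Cau_{N+q}(p)$, where $F$ is $q\times q$. Put
\[
\Gamma=(I+F^2)^{-1/2}C,\qquad Y=I+\Gamma^*\Gamma,\qquad
\widehat H=Y^{-1/2}(H_0-\Gamma^*F\Gamma)Y^{-1/2}.
\]
\begin{enumerate}
\item[(i)] The upper-left $N\times N$ block of $(I+iH)^{-1}$ is $Y^{-1/2}(I+i\widehat H)^{-1}Y^{-1/2}$.
\item[(ii)] The matrices $\widehat H$, $F$ and $\Gamma$ are independent. The first two have laws $\Cau_N(p)$ and $\Cau_q(p-N)$, and $\Gamma$ has density proportional to $\det(I+\Gamma\Gamma^*)^{-(2p-N)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $(I+iF)^{-1}=(I-iF)(I+F^2)^{-1}$, the Schur complement of $I+iF$ in $I+iH$ is
\[
I+iH_0+C^*(I+iF)^{-1}C=Y+i(H_0-\Gamma^*F\Gamma)=Y^{1/2}(I+i\widehat H)Y^{1/2}.
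\]
This proves (i). Taking squared moduli of determinants, we also get
\[
\det(I+H^2)=\det(I+F^2)\,(\det Y)^2\det(I+\widehat H^2).
\]
The change of variables $(F,C,H_0)\mapsto(F,\Gamma,\widehat H)$ is a triangular bijection, with $dC=\det(I+F^2)^N\,d\Gamma$ and $dH_0=(\det Y)^N\,d\widehat H$. The density therefore factorizes as in (ii).
\end{proof}

We next identify the kernel of \eqref{CJ}. Consider the P\"oschl--Teller operator
\[
\mathcal L=-\frac{d^2}{du^2}-\frac{m^2-\frac14}{\cosh^2u}\qquad\text{on }L^2(\RR).
\]
Its negative spectrum consists of the simple eigenvalues $-(j+\frac12)^2$, $0\le j\le m-1$, with eigenfunctions $(\cosh u)^{-j-1/2}\,C^{(j+1)}_{m-1-j}(\tanh u)$; see \cite[\S23]{LL}.

\begin{lem}\label{kernel}
The functions $\psi_q,\dots,\psi_{m-1}$ are orthonormal in $L^2(0,\pi)$, and \eqref{CJ} is the determinantal process with kernel $K_n(\varphi,\varphi')=\sum_{j=q}^{m-1}\psi_j(\varphi)\psi_j(\varphi')$. In the variable $u$ given by $\cos\varphi=\tanh u$, its kernel is that of the spectral projection $\mathbf 1_{(-\infty,0]}(\mathcal L+q^2)$.
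\end{lem}

\begin{proof}
We have $\sin\varphi=1/\cosh u$ and $|d\varphi|=du/\cosh u$. The induced unitary map $L^2(0,\pi)\to L^2(\RR)$ thus sends $\psi_j$ to an eigenfunction of $\mathcal L$ with eigenvalue $-(j+\frac12)^2$. This gives the orthogonality. It also identifies the projection, since $(j+\frac12)^2\ge q^2$ exactly when $j\ge q$. The normalization follows from $C^{(j+1)}_{m-1-j}(1)=\binom{m+j}{2j+1}$ and the classical integral \cite[7.314]{GR}
\[
\int_{-1}^1(1-y^2)^{\alpha-3/2}\,C_k^{(\alpha)}(y)^2\,dy=\frac{\sqrt\pi\,\Gamma(\alpha-\frac12)}{\Gamma(\alpha)}\,C_k^{(\alpha)}(1),\qquad\alpha>\tfrac12 .
\]

Since $C_k^{(\alpha)}$ has the parity of $k$, each $\psi_j$ lies in the span of the $n$ functions $\sin^{m-1}\varphi\,\cot^\ell\varphi$, $0\le\ell<n$. The $\psi_j$ are therefore an orthonormal basis of this span. By Vandermonde's formula, \eqref{CJ} equals $\det(\sin^{m-1}\varphi_k\cot^\ell\varphi_k)^2$, which is proportional to $\det(\psi_j(\varphi_k))^2=\det(K_n(\varphi_j,\varphi_k))$.
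\end{proof}

\subsection{Proof of Theorem~\ref{exact}}
Define a Hermitian matrix $H$ by $I-U=2(I+iH)^{-1}$. An eigenvalue $e^{2i\varphi}$ of $U$ corresponds to the eigenvalue $\cot\varphi$ of $H$. Comparing \eqref{angles} with the eigenvalue density of $U$, we see that $H$ has law $\Cau_m(m)$. Lemma~\ref{schur} with $N=n$ and $p=m$ gives
\[
I-T=2Y^{-1/2}(I+i\widehat H)^{-1}Y^{-1/2},\qquad\widehat H\sim\Cau_n(m).
\]
Write $\widehat H=\cot\Phi$, where $\Phi$ is Hermitian with eigenvalues $\varphi_1<\dots<\varphi_n$ in $(0,\pi)$. By \eqref{angles}, these have the density \eqref{CJ}.

Let $s\in[0,\pi]$. From $(1+i\cot\varphi)^{-1}=-ie^{i\varphi}\sin\varphi$ we obtain
\[
\Re(e^{-is}T)-(\cos s)I=-\Re\bigl(e^{-is}(I-T)\bigr)=2Y^{-1/2}\sin(sI-\Phi)\sin(\Phi)\,Y^{-1/2}.
\]
By Sylvester's law of inertia, the number of eigenvalues of $\Re(e^{-is}T)$ above $\cos s$ equals $\#\{j:\varphi_j<s\}$. Since $e^{-is}T$ has the same law as $T$, it follows that
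\[
\PP(\lambda_k>\cos s)=\PP(\varphi_k<s),\qquad 1\le k\le n.
\]
This is the first assertion. For $k=1$ it says that $\PP(\omega_n\le\cos s)$ is the probability that $(0,s)$ contains no $\varphi_j$. By Lemma~\ref{kernel}, that probability is \eqref{exactdet}. \qed

\section{The regime $q\to\infty$}

We follow the method of Borodin and Olshanski \cite{BO} and Bornemann \cite{Bo}, which obtains strong convergence of spectral projections from convergence of the underlying operators. As discussed in \cite{Bo}, this alone does not give convergence of gap probabilities. The lemma below supplies the missing compactness. For related results on semiclassical Schr\"odinger operators, see \cite{DL}.

\begin{lem}\label{airy}
Let $V_n$ be bounded smooth real functions on $\RR$ such that $V_n(v)\to v$ locally uniformly and $V_n\ge1$ on $[2,\infty)$. Put $\mathcal L_n=-d^2/dv^2+V_n$, and suppose that $P_n=\mathbf 1_{(-\infty,0]}(\mathcal L_n)$ has finite rank. If $x_n\to x\in\RR$, then $\det(I-P_n)_{L^2(x_n,\infty)}\to\mathrm{TW}(x)$.
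\end{lem}

\begin{proof}
The operator $-d^2/dv^2+v$ is essentially self-adjoint on $C_c^\infty(\RR)$ and has no eigenvalues, and its spectral projection for $(-\infty,0]$ is $K_{\rm Ai}$ \cite[Lemma~A.7]{Bo}. The operators $\mathcal L_n$ converge to it on this core. Hence $P_n\to K_{\rm Ai}$ strongly \cite[Theorem~A.1]{Bo}.

\emph{Local bounds.} Fix $L>0$. For an integer $\ell\ge1$, let $\mathcal H_\ell$ be the span of the eigenfunctions of $\mathcal L_n$ with eigenvalue in $(-\ell,-\ell+1]$, and let $f\in\mathcal H_\ell$ have norm one. The function
\[
h=-f''+\ell f=(\mathcal L_n+\ell)f-V_nf
\]
is bounded in $L^2(-L-2,L+2)$, uniformly in $n$, $\ell$ and $f$. Take a smooth function $\eta$ supported in $[-L-2,L+2]$ and equal to $1$ on $[-L-1,L+1]$. Then $-(\eta f)''+\ell\eta f=\eta h-2(\eta'f)'+\eta''f$, so that
\[
\eta f=e_\ell*(\eta h)-2e_\ell'*(\eta'f)+e_\ell*(\eta''f),\qquad e_\ell(v)=\frac{e^{-\sqrt\ell\,|v|}}{2\sqrt\ell}.
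\]
Here $\|e_\ell\|_2=\frac12\ell^{-3/4}$ and $\|e'_\ell\|_2=\frac12\ell^{-1/4}$. On $[-L,L]$, the last two convolutions and their derivatives are $O(\sqrt\ell\,e^{-\sqrt\ell})$, because the support of $\eta'$ is at distance at least one. Therefore $|f|\lesssim\ell^{-3/4}$ and $|f'|\lesssim1$ on $[-L,L]$, with constants independent of $\ell$.

For a linear functional on $\mathcal H_\ell$, the sum of its squared moduli over an orthonormal basis is its squared norm. Write $P_n(v,v')=\sum_if_i(v)f_i(v')$ with real orthonormal eigenfunctions $f_i$. For $v,v'\in[-L,L]$ we get
\[
\sum_if_i(v)^2\lesssim\sum_{\ell\ge1}\ell^{-3/2},\qquad
\sum_i\bigl(f_i(v)-f_i(v')\bigr)^2\lesssim\sum_{\ell\ge1}\min\{\ell^{-3/2},|v-v'|^2\}.
\]
By the Cauchy--Schwarz inequality, the kernels $P_n(v,v')$ are locally bounded and equicontinuous. The Arzel\`a--Ascoli theorem and the strong convergence show that they tend to $K_{\rm Ai}$ locally uniformly.

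\emph{Tail bound.} Each $f_i$ has a nonpositive eigenvalue, so on $[2,\infty)$
\[
(f_i^2)''\ge2f_if_i''\ge2V_nf_i^2\ge f_i^2 .
\]
Also $f_i$ vanishes at infinity. The maximum principle gives $f_i(v)^2\le f_i(2)^2e^{-(v-2)}$, and hence $P_n(v,v)\lesssim e^{-v}$ for $v\ge2$.

Finally, $0\le\det(P_n(v_j,v_k))\le\prod_jP_n(v_j,v_j)$ by Hadamard's inequality. Dominated convergence in the Fredholm series completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{limits} for $q\to\infty$}
Define $u_0>0$ by $\tanh u_0=A_n$, so that $\cosh u_0=m/q$, and put $\sigma=(2q^2A_n)^{-1/3}$. Then $B_n=\sigma q^2/m^2$. Since
\[
qA_n^2=\frac{qn(m+q)}{m^2}\ge\frac{qn}{m}\ge\frac12\min(n,q)\to\infty,
\]
we have $\sigma\le\sigma/A_n=(2q^2A_n^4)^{-1/3}\to0$.

Write $\cos\varphi_k=\tanh(u_0+\sigma v_k)$. By Lemma~\ref{kernel}, the points $v_1>\dots>v_n$ form the determinantal process whose kernel is the rank $n$ projection $P_n$ associated with
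\[
V_n(v)=\sigma^2\Bigl(q^2-\frac{m^2-\frac14}{\cosh^2(u_0+\sigma v)}\Bigr).
\]
The addition formula for $\cosh$ gives, locally uniformly in $v$,
\begin{align*}
V_n(v)&=\sigma^2q^2\bigl(1-(\cosh\sigma v+A_n\sinh\sigma v)^{-2}\bigr)+O(\sigma^2)\\
&=2A_n\sigma^3q^2v+O(\sigma^4q^2+\sigma^2)=v+O(\sigma/A_n).
\end{align*}
As $V_n$ increases on $[0,\infty)$, it is at least $1$ on $[2,\infty)$ for large $n$. Thus Lemma~\ref{airy} applies.

By Theorem~\ref{exact}, $X_n$ has the law of $\chi_n(v_1)$, where
\[
\chi_n(v)=\frac{\tanh(u_0+\sigma v)-A_n}{B_n}=\frac{\tanh\sigma v}{\sigma(1+A_n\tanh\sigma v)}.
\]
The functions $\chi_n$ are increasing and converge locally uniformly to the identity. So $x_n=\chi_n^{-1}(x)$ is defined for large $n$ and tends to $x$, and
\[
\PP(X_n\le x)=\det(I-P_n)_{L^2(x_n,\infty)}\to\mathrm{TW}(x).
\]
This proves the first part of Theorem~\ref{limits}. \qed

\section{The case of fixed $q$}

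From now on $q$ is fixed. Part (ii) of the next lemma is needed in Section~5, where its exact constant matters.

\begin{lem}\label{bessel}
\begin{enumerate}
\item[(i)] The kernels $m^{-1}K_n(s/m,t/m)$ converge to $\mathcal K_q(s,t)$ pointwise and boundedly on bounded subsets of $(0,\infty)^2$.
\item[(ii)] If $s_n>0$ and $ms_n\to0$, then
\[
\PP(\omega_n>\cos s_n)\le(1+o(1))\,\frac{(ms_n/2)^{2q+1}}{2\,\Gamma(q+\frac32)^2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The ratio of Gegenbauer polynomials in \eqref{psi} is at most $1$ in modulus \cite[Theorem~7.33.1]{Sz}. Moreover,
\[
\binom{m+j}{2j+1}=\frac{m\prod_{i=1}^j(m^2-i^2)}{(2j+1)!}\le\frac{m^{2j+1}}{(2j+1)!}.
\]
With the duplication formula
\begin{equation}\label{dup}
\sqrt\pi\,(2j+1)!=2^{2j+1}j!\,\Gamma(j+\tfrac32),
\end{equation}
this gives
\begin{equation}\label{dom}
\frac1m\psi_j\Bigl(\frac tm\Bigr)^2\le\frac{(j+\frac12)\,t^{2j}}{2^{2j+1}\Gamma(j+\frac32)^2}.
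\end{equation}
By Theorem~\ref{exact} and Lemma~\ref{kernel},
\[
\PP(\omega_n>\cos s)\le\int_0^sK_n(\varphi,\varphi)\,d\varphi\le\sum_{j\ge q}\frac{(ms/2)^{2j+1}}{2\,\Gamma(j+\frac32)^2},
\]
which proves (ii).

For fixed $j$ and $\varphi=t/m$, the Mehler--Heine formula \cite[Theorem~8.1.1]{Sz} says that the ratio in \eqref{psi} tends to $\Gamma(j+\frac32)(2/t)^{j+1/2}J_{j+1/2}(t)$. Using \eqref{dom} for domination, we obtain
\[
\frac1mK_n\Bigl(\frac sm,\frac tm\Bigr)\to\frac1{\sqrt{st}}\sum_{j\ge q}(j+\tfrac12)J_{j+1/2}(s)J_{j+1/2}(t).
\]
Put $\Delta_\nu=J_\nu(s)J_{\nu-1}(t)-J_{\nu-1}(s)J_\nu(t)$. The three-term recurrence gives
\[
2\nu J_\nu(s)J_\nu(t)\bigl(t^{-1}-s^{-1}\bigr)=\Delta_\nu-\Delta_{\nu+1},
\]
so the series telescopes to $\mathcal K_q(s,t)$. This proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{limits} for fixed $q$}
We have $A_n\to1$ and
\[
m^2\bigl(1-(A_n+B_nx)^2\bigr)\to q^2-(2q^2)^{2/3}x .
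\]
If $x<(q/2)^{2/3}$, then $A_n+B_nx=\cos s_n$ for large $n$, with $ms_n\to t_q(x)$. Theorem~\ref{exact}, Lemma~\ref{bessel}(i) and Hadamard's inequality give
\[
\PP(X_n\le x)=\det(I-K_n)_{L^2(0,s_n)}\to\det(I-\mathcal K_q)_{L^2(0,t_q(x))}.
\]
The right side tends to $1$ as $x\uparrow(q/2)^{2/3}$. The remaining values of $x$ follow by monotonicity. \qed

\section{The numerical radius for fixed $q$}

We first construct eigenvalues of $T$ and points of $W(T)$ very close to the unit circle. They come from the rare eigenvectors of $U$ that almost vanish on the $q$ deleted coordinates. We then use Lemma~\ref{bessel}(ii) to show that no other point of $W(T)$ can do noticeably better.

Let $\theta_1,\dots,\theta_m$ be the eigenangles of $U$ in uniformly random order, and let $D=\operatorname{diag}(e^{i\theta_k})$. The matrix $T$ is unitarily equivalent to the compression of $D$ to an independent, uniformly distributed subspace of codimension $q$. Let $g_1,\dots,g_m\in\CC^q$ be independent of each other and of $D$, with density $\pi^{-q}e^{-|g|^2}$. We may thus assume that $T$ is the compression of $D$ to
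\[
E=\Bigl\{v\in\CC^m:\sum_kv_kg_k=0\Bigr\},\qquad E^\perp=\{(g_k^*c)_{k\le m}:c\in\CC^q\}.
\]
With $c_{kl}=\cot\frac{\theta_l-\theta_k}2$, define the $q\times q$ matrices
\[
S_k=\frac1m\sum_{l\ne k}g_lg_l^*,\qquad F_k=\frac1m\sum_{l\ne k}c_{kl}\,g_lg_l^*,\qquad Q_k=\frac1{m^2}\sum_{l\ne k}(1+c_{kl}^2)\,g_lg_l^*,
\]
and set
\[
\gamma_k=m^{\frac1{2q}}g_k,\qquad a_k=4\gamma_k^*(I+F_k^2)^{-1}\gamma_k,\qquad b_k=4\gamma_k^*Q_k^{-1}\gamma_k .
\]
Finally, put $\kappa=m^{2+1/q}$ and $\mathcal I_R=\{k:|\gamma_k|\le R\}$ for $R>0$.

Let $\theta$, $F$ and $\Xi$ be independent. Here $\theta$ is uniform on the circle, $F$ has law $\Cau_q(q+1)$, and $\Xi$ is a $q\times q$ complex Wishart matrix with $2q+2$ degrees of freedom. That is, $\Xi$ is positive definite with density proportional to $(\det\Xi)^{q+2}e^{-\Tr\Xi}$. Put
\[
Q=(I+F^2)^{1/2}\,\Xi^{-1}(I+F^2)^{1/2}.
\]
The inverse Wishart matrix appearing here is a Palm version of the time-delay matrix of Brouwer, Frahm and Beenakker \cite{BFB}.

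\begin{lem}\label{env}
For fixed $d$, the triples $(\theta_k,F_k,Q_k)$, $k\le d$, converge jointly in law to independent copies of $(\theta,F,Q)$. This remains true if $g_1,\dots,g_d$ are replaced by deterministic vectors that stay bounded as $n\to\infty$.
\end{lem}

\begin{proof}
\emph{One triple.} By rotation invariance, $\theta_k$ is uniform and independent of $(F_k,Q_k)$. The angles $(\theta_l-\theta_k)/2$, taken in $(0,\pi)$, have the density \eqref{angles} with $N=m-1$ and $p=m$. The $q\times(m-1)$ matrix with columns $g_l$, $l\neq k$, equals $(mS_k)^{1/2}O$. Here $O$ is independent of $S_k$ and is distributed as the last $q$ rows of a Haar unitary matrix.

Conjugating $\operatorname{diag}(c_{kl})_{l\ne k}$ by this unitary matrix gives a matrix $H$ with law $\Cau_{m-1}(m)$. We apply Lemma~\ref{schur} to it, with $N=n-1$. The lower-right blocks of $H$ and $I+H^2$ are $F$ and $I+F^2+CC^*$, so
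\[
F_k=S_k^{1/2}FS_k^{1/2},\qquad
Q_k=S_k^{1/2}(I+F^2)^{1/2}\,\frac{I+\Gamma\Gamma^*}{m}\,(I+F^2)^{1/2}S_k^{1/2}.
\]
By that lemma, $F$ has law $\Cau_q(q+1)$, and $\Gamma$ is independent of $F$ with density proportional to $\det(I+\Gamma\Gamma^*)^{-(n+2q+1)}$.

For $n>q$, the matrix $P=\Gamma\Gamma^*$ has density proportional to
\[
(\det P)^{n-1-q}\det(I+P)^{-(n+2q+1)}.
\]
Put $\Xi_n=m(I+P)^{-1}$. The Jacobian is proportional to $(\det\Xi_n)^{-2q}$, so $\Xi_n$ has density proportional to
\[
(\det\Xi_n)^{q+2}\det(I-\Xi_n/m)^{n-1-q},\qquad0<\Xi_n<mI.
\]
Thus $\Xi_n\to\Xi$ in law, by dominated convergence. Since $S_k\to I$ in probability, the triple converges as claimed.

\emph{Truncation.} Let $F_k^L$ and $Q_k^L$ be the parts of $F_k$ and $Q_k$ coming from the angles within distance $L/m$ of $\theta_k$. Write $\sum'$ for sums over the other $l$. Given $\theta_k$, the remaining angles form a determinantal process with a projection kernel. It is symmetric about $\theta_k$ and has intensity at most $m/(2\pi)$. Hence
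\[
\EE\,\frac1{m^2}{\sum}'(1+c_{kl}^2)\lesssim\frac1L,\qquad\EE\,{\sum}'c_{kl}=0 .
\]
For such a process $\operatorname{Var}\sum f\le\EE\sum f^2$, so $\EE\bigl(m^{-1}\sum'c_{kl}\bigr)^2\lesssim1/L$. Given all the angles, $F_k-F_k^L$ has mean $m^{-1}\sum'c_{kl}\,I$, and its entries have variance $m^{-2}\sum'c_{kl}^2$. Therefore, uniformly in $n$ and $L$,
\begin{equation}\label{trunc}
\EE\|F_k-F_k^L\|^2+\EE\|Q_k-Q_k^L\|\lesssim1/L .
\end{equation}

\emph{Independence.} The eigenangles of $U$ are determinantal with kernel
\[
K(x,y)=\frac{\sin(m(x-y)/2)}{2\pi\sin((x-y)/2)}.
\]
So the law of $(\theta_1,\dots,\theta_d)$ tends to the uniform law in total variation. In particular, the terms with $l\le d$ in $F_k$ and $Q_k$, $k\le d$, tend to zero in probability, for Gaussian as well as for bounded deterministic $g_1,\dots,g_d$. The second assertion therefore follows from the first.

Condition on distinct values of $\theta_1,\dots,\theta_d$, and put $\mathsf K=(K(\theta_i,\theta_j))_{i,j\le d}$. The other angles are then determinantal with kernel
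\[
K(x,y)-\sum_{i,j\le d}K(x,\theta_i)\,(\mathsf K^{-1})_{ij}\,K(\theta_j,y).
\]
Take $x=\theta_k+u/m$ and $y=\theta_{k'}+u'/m$ with $k,k'\le d$, and divide by $m$. The result converges locally uniformly to
\[
\delta_{kk'}\bigl(\mathsf S(u-u')-2\pi\,\mathsf S(u)\mathsf S(u')\bigr),\qquad\mathsf S(u)=\frac{\sin(u/2)}{\pi u}.
\]
Hence the $d$ marked configurations $\{(m(\theta_l-\theta_k),g_l):l>d\}$ converge locally to independent copies of one marked process. Its law does not depend on $\theta_1,\dots,\theta_d$, and almost surely it has no point at $0$ or $\pm L$.

It follows that the triples $(\theta_k,F_k^L,Q_k^L)$, $k\le d$, converge jointly to independent limits. Letting $L\to\infty$ and using \eqref{trunc}, we see that the joint characteristic function of the untruncated triples differs by $o(1)$ from the product of their characteristic functions. With the first step, this proves the lemma.
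\end{proof}

\begin{lem}\label{poisson}
For fixed $R$, the finite point process $\{(a_k,b_k):k\in\mathcal I_R\}$ converges in law to a Poisson process with a finite intensity measure $\mu_R$. As $R\to\infty$, $\mu_R$ increases to the measure $\mu$ given by
\begin{equation}\label{mu}
\int f\,d\mu=\int_0^\infty\EE f(a,aG)\,\frac{q\,a^{q-1}}{(q+1)!}\,da,\qquad f\ge0.
\end{equation}
Its marginals are $\mu\{a\le s\}=s^q/(q+1)!$ and $\mu\{b\le t\}=t^q/(2q+1)!$.
\end{lem}

\begin{proof}
Define $\mu_R$ by
\[
\int f\,d\mu_R=\frac1{\pi^q}\int_{|\gamma|\le R}\EE f\bigl(4\gamma^*(I+F^2)^{-1}\gamma,\ 4\gamma^*Q^{-1}\gamma\bigr)\,d\gamma .
\]
For bounded continuous $f$, exchangeability gives
\[
\EE\prod_{k\in\mathcal I_R}\bigl(1+f(a_k,b_k)\bigr)=\sum_{d\ge0}\binom md\,\EE\prod_{k\le d}f(a_k,b_k)\mathbf 1_{|\gamma_k|\le R}.
\]
The vector $\gamma_k$ has density $m^{-1}\pi^{-q}\exp(-m^{-1/q}|\gamma|^2)$, so the $d$th term is at most $(\|f\|_\infty R^{2q}/q!)^d/d!$ in modulus. Conditioning on $\gamma_1,\dots,\gamma_d$ and using Lemma~\ref{env}, we find that this term tends to $(\int f\,d\mu_R)^d/d!$. The sum thus tends to $\exp\int f\,d\mu_R$, which proves the Poisson convergence.

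Now take $R=\infty$ and substitute $\xi=2(I+F^2)^{-1/2}\gamma$. This gives
\[
\int f\,d\mu_\infty=\frac{\EE\det(I+F^2)}{(4\pi)^q}\int_{\CC^q}\EE f(|\xi|^2,\xi^*\Xi\xi)\,d\xi,
\]
and $\xi^*\Xi\xi$ has the law of $|\xi|^2G$. The law $\Cau_q(q+1)$ is $\Cau_q(q)$ reweighted by $\det(I+F^2)^{-1}$. Under the Cayley transform of Section~2.3, $\Cau_q(q)$ becomes the law of a $q\times q$ Haar unitary $V$, and the weight becomes $4^{-q}|\det(I-V)|^2$. The $q+1$ coefficients of the characteristic polynomial of $V$ are orthonormal, so $\EE|\det(I-V)|^2=q+1$. Hence $\EE\det(I+F^2)=4^q/(q+1)$.

The ball $\{|\xi|^2\le s\}$ has volume $\pi^qs^q/q!$, and \eqref{mu} follows. The second marginal comes from $\EE G^{-q}=(q+1)!/(2q+1)!$.
\end{proof}

\begin{lem}\label{points}
\begin{enumerate}
\item[(i)] Almost surely, for every $k$ there is $z_k\in W(T)$ with
\[
1-|z_k|^2+|z_k-e^{i\theta_k}|^2\le b_k/\kappa .
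\]
\item[(ii)] Fix $R,\varepsilon>0$. With probability tending to one, for every $k\in\mathcal I_R$ the matrix $T$ has an eigenvalue $z$ with $|m^{1+1/q}(1-|z|^2)-a_k|\le\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
When treating the index $k$, we rotate so that $\theta_k=0$.

\emph{Proof of (i).} Put
\[
\Sigma=\sum_{l\ne k}\frac{g_lg_l^*}{|e^{i\theta_l}-1|^2}=\frac{m^2}4Q_k,\qquad v_k=1,\qquad v_l=-\frac{g_l^*\Sigma^{-1}g_k}{|e^{i\theta_l}-1|^2}\quad(l\ne k).
\]
Then $v\in E$ and $\|v\|\ge1$. The point $z_k=v^*Dv/\|v\|^2$ lies in $W(T)$, and
\[
1-|z_k|^2+|z_k-1|^2=2-2\Re z_k=\frac{\sum_l|v_l|^2|e^{i\theta_l}-1|^2}{\|v\|^2}\le g_k^*\Sigma^{-1}g_k=\frac{b_k}\kappa .
\]

\emph{Proof of (ii).} Consider the conditions
\[
\min_{l\ne k}|e^{i\theta_l}-e^{i\theta_k}|\ge m^{-1-\frac1{2q}},\qquad\Tr Q_k\le m^{\frac1{2q}},\qquad\|S_k-I\|\le m^{-1/4}.
\]
Each fails with probability $o(1)$. This follows, respectively, from the intensity bound $m/(2\pi)$, Lemma~\ref{env} and Chebyshev's inequality. The conditions are independent of $g_k$, and $\PP(k\in\mathcal I_R)\lesssim1/m$. So with probability tending to one they hold for all $k\in\mathcal I_R$. We work on this event, where the error terms below are deterministic.

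Let $\delta=3R^2m^{-1-1/q}$, and for $|z-1|\le\delta$ put
\[
M(z)=\sum_{l\ne k}\frac{g_lg_l^*}{e^{i\theta_l}-z}.
\]
Then $M(1)=-\frac m2(S_k+iF_k)$ and $\|M(z)-M(1)\|\le2\delta\Tr\Sigma=o(m)$. Since $\|(I+iF_k)^{-1}\|\le1$, the matrix $M(z)$ is invertible, and
\begin{equation}\label{fixed}
g_k^*M(z)^{-1}g_k=-2m^{-1-1/q}\bigl(\gamma_k^*(I+iF_k)^{-1}\gamma_k+o(1)\bigr).
\end{equation}
This has modulus less than $\delta$. By Rouch\'e's theorem, there is $z$ in the disk with $z-1=g_k^*M(z)^{-1}g_k$.

Put $c=-M(z)^{-1}g_k$, $v_k=1$, and $v_l=g_l^*c/(e^{i\theta_l}-z)$ for $l\ne k$. Then $v\in E$ and $(D-z)v=(g_l^*c)_{l\le m}\in E^\perp$. So $z$ is an eigenvalue of $T$. Finally, $1-|z|^2=-2\Re(z-1)+O(\delta^2)$ and $\Re(I+iF_k)^{-1}=(I+F_k^2)^{-1}$, so \eqref{fixed} gives the estimate.
\end{proof}

\subsection{Proof of Theorem~\ref{radius}}
Fix $s,t>0$ and write
\[
\hat a=m^{1+1/q}(1-\rho_n^2),\quad\hat b=\kappa(1-r_n^2),\quad\alpha_R=\min_{k\in\mathcal I_R}a_k,\quad\beta_R=\min_{k\in\mathcal I_R}b_k,
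\]
with $\min\varnothing=\infty$. The marginals of $\mu$ have no atoms, so Lemma~\ref{poisson} gives
\[
\lim_{R\to\infty}\lim_{n\to\infty}\PP(\alpha_R>s,\ \beta_R>t)=e^{-\mu\{a\le s\text{ or }b\le t\}}
=\exp\Bigl\{-\frac{\EE[\max(s,t/G)^q]}{(q+1)!}\Bigr\}.
\]
In the same way, the iterated limits of $\PP(\alpha_R>s)$ and $\PP(\beta_R>t)$ are $e^{-s^q/(q+1)!}$ and $e^{-t^q/(2q+1)!}$. Both assertions of the theorem therefore follow from
\begin{align}
\lim_{R\to\infty}\limsup_{n\to\infty}\PP\bigl(\{\hat a>s\}\triangle\{\alpha_R>s\}\bigr)&=0,\label{syma}\\
\lim_{R\to\infty}\limsup_{n\to\infty}\PP\bigl(\{\hat b>t\}\triangle\{\beta_R>t\}\bigr)&=0.\label{symb}
\end{align}

\emph{Proof of \eqref{syma}.} By Lemma~\ref{points}(ii), for every $\varepsilon>0$,
\[
\limsup_{n\to\infty}\PP(\hat a>s\ge\alpha_R)\le\mu\{s-\varepsilon\le a\le s\}.
\]
So $\PP(\hat a>s\ge\alpha_R)\to0$, and consequently
\[
\PP(\alpha_R>s\ge\hat a)=\PP(\alpha_R>s)-\PP(\hat a>s)+o(1).
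\]
Gui and Qi \cite{GQ} proved that $\PP(\hat a>s)\to e^{-s^q/(q+1)!}$ for fixed $q$; see also \cite[Remark~1.3]{MM}. This is the iterated limit of $\PP(\alpha_R>s)$, and \eqref{syma} follows.

\emph{Proof of \eqref{symb}.} Lemma~\ref{points}(i) gives $\hat b\le\beta_R$. For the converse, put $\tau=t+1$ and $h(b)=2\sqrt{(\tau-b)_+}$, and consider the set of directions
\[
\mathcal E=\Bigl\{\vartheta\in\RR/2\pi\mathbb Z:\max_{z\in W(T)}\Re(e^{-i\vartheta}z)>\sqrt{1-\tau/\kappa}\Bigr\}.
\]
By rotation invariance, its expected length is $2\pi\,\PP(\omega_n>\sqrt{1-\tau/\kappa})$. Apply Lemma~\ref{bessel}(ii) with $s_n=\arcsin\sqrt{\tau/\kappa}$, and note that $\kappa^q=m^{2q+1}$. We obtain
\begin{equation}\label{balance}
\limsup_{n\to\infty}\sqrt\kappa\,\EE|\mathcal E|\le\frac{\pi\,\tau^{q+1/2}}{2^{2q+1}\Gamma(q+\frac32)^2}
=\int_0^\tau2\sqrt{\tau-b}\;\frac{q\,b^{q-1}}{(2q+1)!}\,db=\int h(b)\,d\mu .
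\end{equation}
The middle equality is a beta integral combined with \eqref{dup}. We now show that the points $z_k$ already account for all of this length.

Suppose that $z\in W(T)$ and $\kappa(1-|z|^2)\le b<\tau$. We have
\[
\bigl(\Re(e^{-i\vartheta}z)\bigr)^2\ge|z|^2-(\vartheta-\arg z)^2 .
\]
So for large $n$ the set $\mathcal E$ contains the open arc of length $h(b)/\sqrt\kappa$ centred at $\arg z$. This gives an arc of length $h(b_k)/\sqrt\kappa$ for each $k\in\mathcal I_R$ with $b_k<\tau$. By Lemma~\ref{points}(i), that arc lies within $O(\kappa^{-1/2})=o(1/m)$ of $\theta_k$. A point of $W(T)$ of modulus $r_n$ gives one more arc, possibly empty, of length $h(\hat b)/\sqrt\kappa$.

Let $\Omega$ be the event that the angles $\theta_k$, $k\in\mathcal I_R$, are pairwise at least $1/m$ apart. The set $\mathcal I_R$ is independent of the angles and its size is tight, so $\PP(\Omega)\to1$. On $\Omega$, for large $n$, the arcs attached to the $z_k$ are disjoint, and the additional arc meets at most one of them. Discarding that one, whose length is at most $h(\beta_R)/\sqrt\kappa$, we get
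\[
\sqrt\kappa\,|\mathcal E|\ge\sum_{k\in\mathcal I_R}h(b_k)+h(\hat b)-h(\beta_R)\qquad\text{on }\Omega .
\]
Lemma~\ref{poisson} and Fatou's lemma give
\[
\liminf_{n\to\infty}\EE\Bigl[\mathbf 1_\Omega\sum_{k\in\mathcal I_R}h(b_k)\Bigr]\ge\int h(b)\,d\mu_R .
\]
Since $0\le h(\hat b)-h(\beta_R)\le2\sqrt\tau$, we conclude from \eqref{balance} that
\[
\limsup_{n\to\infty}\EE\bigl[h(\hat b)-h(\beta_R)\bigr]\le\int h(b)\,d(\mu-\mu_R).
\]
For $0<\varepsilon<1$, Markov's inequality now yields
\[
\limsup_{n\to\infty}\PP(\hat b\le t<\beta_R)\le\frac{\int h(b)\,d(\mu-\mu_R)}{h(t)-h(t+\varepsilon)}+\mu\{t\le b\le t+\varepsilon\}.
\]
Letting $R\to\infty$ and then $\varepsilon\to0$ proves \eqref{symb}, and with it Theorem~\ref{radius}. \qed

\begin{rmk}[The four scales]
For fixed $q$, the results of \cite{MM,GQ} and Theorems~\ref{limits} and~\ref{radius} show that
\[
1-R_n,\qquad1-\rho_n,\qquad1-\omega_n,\qquad1-r_n
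\]
are of the respective orders $m^{-1-1/(2q+1)}$, $m^{-1-1/q}$, $m^{-2}$ and $m^{-2-1/q}$ in probability. The argument of this section uses that $q$ is fixed. We have not determined the fluctuations of $r_n$ when $q\to\infty$.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{BC} Z. Bao and G. Cipolloni, Numerical radius of non-Hermitian random matrices, arXiv:2510.02667.

\bibitem{Bo} F. Bornemann, On the scaling limits of determinantal point processes with kernels induced by Sturm--Liouville operators, \emph{SIGMA} \textbf{12} (2016), 083.

\bibitem{BO} A. Borodin and G. Olshanski, Asymptotics of Plancherel-type random partitions, \emph{J. Algebra} \textbf{313} (2007), 40--60.

\bibitem{BFB} P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Quantum mechanical time-delay matrix in chaotic scattering, \emph{Phys. Rev. Lett.} \textbf{78} (1997), 4737--4740.

\bibitem{BP} S.-S. Byun and J. Y. Park, Numerical ranges of non-normal random matrices: elliptic Ginibre and non-Hermitian Wishart ensembles, arXiv:2602.20469.

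\bibitem{CGLZ} B. Collins, P. Gawron, A. E. Litvak and K. \.Zyczkowski, Numerical range for random matrices, \emph{J. Math. Anal. Appl.} \textbf{418} (2014), 516--533.

\bibitem{DL} A. Deleporte and G. Lambert, Universality for free fermions and the local Weyl law for semiclassical Schr\"odinger operators, arXiv:2109.02121.

\bibitem{GW} H.-L. Gau and P. Y. Wu, Numerical range and Poncelet property, \emph{Taiwanese J. Math.} \textbf{7} (2003), 173--193.

\bibitem{GR} I. S. Gradshteyn and I. M. Ryzhik, \emph{Table of Integrals, Series, and Products}, 7th ed., Academic Press, 2007.

\bibitem{GQ} W. Gui and Y. Qi, Spectral radii of truncated circular unitary matrices, \emph{J. Math. Anal. Appl.} \textbf{458} (2018), 536--554.

\bibitem{Hua} L. K. Hua, \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}, Amer. Math. Soc., 1963.

\bibitem{JQ} T. Jiang and Y. Qi, Spectral radii of large non-Hermitian random matrices, \emph{J. Theoret. Probab.} \textbf{30} (2017), 326--364.

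\bibitem{LL} L. D. Landau and E. M. Lifshitz, \emph{Quantum Mechanics: Non-relativistic Theory}, 3rd ed., Pergamon, 1977.

\bibitem{Liu} D.-Z. Liu, Limits for circular Jacobi beta-ensembles, arXiv:1408.0486.

\bibitem{MM} Y. Ma and X. Meng, Limiting distributions of the rightmost eigenvalue of the truncated circular unitary ensemble across all truncation regimes, arXiv:2610.16216.

\bibitem{MQ} Y. Miao and Y. Qi, Limiting spectral radii of circular unitary matrices under light truncation, arXiv:2008.11021.

\bibitem{NS} T. Nagao and K. Slevin, Nonuniversal correlations for random matrix ensembles, \emph{J. Math. Phys.} \textbf{34} (1993), 2075--2085.

\bibitem{NNR} J. Najnudel, A. Nikeghbali and F. Rubin, Scaled limit and rate of convergence for the largest eigenvalue from the generalized Cauchy random matrix ensemble, \emph{J. Stat. Phys.} \textbf{137} (2009), 373--406.

\bibitem{Ne} Yu. A. Neretin, Hua-type integrals over unitary groups and over projective limits of unitary groups, \emph{Duke Math. J.} \textbf{114} (2002), 239--266.

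\bibitem{Sz} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{TW} C. A. Tracy and H. Widom, Level-spacing distributions and the Airy kernel, \emph{Comm. Math. Phys.} \textbf{159} (1994), 151--174.

\bibitem{VV} B. Valk\'o and B. Vir\'ag, Palm measures for Dirac operators and the $\mathrm{Sine}_\beta$ process, arXiv:2207.10626.

\bibitem{WF} N. S. Witte and P. J. Forrester, Gap probabilities in the finite and scaled Cauchy random matrix ensembles, \emph{Nonlinearity} \textbf{13} (2000), 1965--1986.

\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers, Truncations of random unitary matrices, \emph{J. Phys. A} \textbf{33} (2000), 2045--2057.

\end{thebibliography}

\end{document}
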